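# The largest time step for the boundary control of the wave equation with Legendre collocation and the midpoint rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boumimez and Castro proved that Legendre collocation of degree $N$, completed with artificial controls, gives a uniformly controllable approximation of the wave equation when time is kept continuous. We determine how far this result extends when time is discretized by the implicit midpoint rule with step $h$. The domain is $(-1,1)^d$ and the physical control acts on $d$ adjacent faces. If $Nh\to\kappa<\infty$, the critical time is $T^*=\sqrt d\,(4+d\kappa^2)$. For $T<T^*$ the cost of the discrete controls grows at least exponentially in $N$. For $T>T^*$ it stays bounded, and the controls converge for all data in $L^2\times H^{-1}$, without filtering. The largest admissible steps are therefore of order $N^{-1}$, whereas the general theory of time discretizations asks for $h=O(N^{-2})$.

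## 1 Introduction

Let $\Omega=(-1,1)^d$, $d\ge1$, and let $\Gamma$ be the union of the faces $\Gamma_j=\{x_j=1\}$. We study the control problem

$$
\begin{cases}
y_{tt}-\Delta y=0 &\text{in }(0,T)\times\Omega,\\
y=f\,\mathbf 1_\Gamma &\text{on }(0,T)\times\partial\Omega,\\
y(0)=y_0,\quad y_t(0)=y_1 &\text{in }\Omega .
\end{cases}\tag{1}
$$

If $T>4\sqrt d$, every $(y_0,y_1)\in L^2\times H^{-1}$ can be brought to rest by some $f\in L^2((0,T)\times\Gamma)$. The Hilbert Uniqueness Method (HUM) selects the control of least norm, or of least weighted norm [3, 4].

The usual discretizations of (1) are not controllable uniformly in the discretization parameter [5]. Exponential losses have recently been proved for a large class of one-dimensional semi-discrete schemes [6], and nearly exponential ones for fully discrete discontinuous Galerkin schemes [7]. The Legendre–Galerkin method also lacks uniform observability [8], and remedies for it are tested numerically in [9].

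Boumimez and Castro [1] obtained uniform controllability for Legendre collocation of degree $N$ by adding artificial controls that vanish in the limit. They require $T>4\sqrt d\,(2+N^{-1})^d$, with $d=1,2$; elasticity is treated in [2]. They suggest that the time can be lowered, on the evidence of computations with $T=4.4$, time step $10^{-2}$ and $N$ up to $200$. Their theorems, however, concern continuous time.

For spectral methods this distinction matters. The general results of Ervedoza, Zheng and Zuazua [10] and of Ervedoza and Zuazua [11] transfer observability to a scheme with time step $h$ for solutions whose frequencies are at most $\delta/h$. For the midpoint rule the time is then multiplied by $1+\delta^2/4$, and this factor is sharp in general [11]. The largest collocation frequency is of order $N^2$ [13, 14]. Without filtering, this approach therefore needs $h=O(N^{-2})$.

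We find the true limit for the midpoint rule, that is, for the Newmark scheme with parameters $1/4$ and $1/2$. It depends on $\kappa=\lim Nh$ through

$$
T^*(\kappa)=\sqrt d\,(4+d\kappa^2).
$$

Below this time we construct exponentially unobservable solutions. Above it we prove uniform controllability and convergence of the controls. We make no claim at $T=T^*(\kappa)$.

The formula is the one that [11] would give if no one-dimensional frequency exceeded $N$. The higher frequencies do no harm because two numerical artifacts compensate. Near a frequency $\mu\gg N$, the collocation frequencies of one parity are spaced at least of order $\mu^2/N^2$ apart. The midpoint rule compresses spacings by the factor $(1+h^2\mu^2/4)^{-1}$. The product stays bounded below when $Nh$ is bounded.

Our proofs adapt several known tools:

- Gaussian wave packets [5];
- Komornik's form of the multiplier method [4], and multipliers in discrete time [12];
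- the weighted Hilbert inequality of Montgomery and Vaughan [15];
- Mehrenberger's idea of observing each mode in the direction of its largest component [16];
- the description of spectral eigenvalues by Bessel functions, used for the Galerkin method in [8].

The exponential accuracy of the low eigenvalues goes back to Vandeven [14].

Section 2 contains the statements and their proofs, for all $d$ at once. Section 3 draws the consequences for computations. The spectral estimates are proved in the Appendix.

## 2 The fully discrete wave equation

### 2.1 Approximation by collocation and the midpoint rule

Let $N\ge3$, $\nu=\sqrt{N(N+1)}$ and $\omega=2/\nu^2$. Write $\mathbb P_N$ for the polynomials of degree at most $N$, and $V$ for those vanishing at $\pm1$. Let $(\cdot,\cdot)_N$ be the inner product given by the Legendre–Gauss–Lobatto rule. Its nodes are the zeros of $(1-x^2)L_N'$, where $L_N$ is the Legendre polynomial, and its weight at $\pm1$ is $\omega$. The rule is exact up to degree $2N-1$, and $\|L_N\|_N^2=2/N$ [17]. Hence $|p|_{L^2}^2\le\|p\|_N^2\le3|p|_{L^2}^2$ on $\mathbb P_N$.

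For $\varphi\in V$, let $A\varphi\in V$ agree with $-\varphi''$ at the interior nodes, and set

$$
R^\pm\varphi=\omega\varphi''(\pm1),\qquad B\varphi=\varphi'(1)-R^+\varphi .
$$

Exactness of the rule gives

$$
(A\varphi,p)_N=-\int_{-1}^1\varphi''\bar p\,dx+R^+\varphi\,\overline{p(1)}+R^-\varphi\,\overline{p(-1)},\qquad p\in\mathbb P_N. \tag{2}
$$

In particular $A$ is self-adjoint and $(A\varphi,\varphi)_N=|\varphi'|_{L^2}^2$.

In dimension $d$ we use $\mathbf V=V^{\otimes d}$ with the product inner product. A subscript $j$ means that an operator acts in the variable $x_j$. Put $\mathbf A=\sum_jA_j$ and

$$
\mathcal C\phi=\big(B_j\phi,\ \omega^{-1/2}R_j^+\phi,\ \omega^{-1/2}R_j^-\phi\big)_{1\le j\le d}\in\big(V^{\otimes(d-1)}\big)^{3d}.
$$

Written for the interior nodal values, the system of [1] is $u_{tt}+\mathbf Au=-\mathcal C^*F$; see [1, Lemma 1 and Section 3]. Here $F=(f_j,g_j^+,g_j^-)_j$, where $f_j$ is the Dirichlet datum on $\Gamma_j$ and $g_j^\pm$ are the artificial controls.

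Let $h=T/K$, where $K=K(N)$ is the number of time steps, and write $u^{n+1/2}=(u^n+u^{n+1})/2$. The fully discrete system is

$$
u^{n+1}-u^n=hv^{n+1/2},\qquad v^{n+1}-v^n=-h\mathbf Au^{n+1/2}-h\,\mathcal C^*F^n,\qquad 0\le n<K. \tag{3}
$$

We call $F$ a null control if $u^K=v^K=0$, and put $\|F\|_h^2=h\sum_{n=0}^{K-1}\|F^n\|_N^2$. The *cost* $\mathfrak C_N\in(0,\infty]$ is the smallest constant such that every $(u^0,v^0)\in\mathbf V^2$ has a null control with

$$
\|F\|_h^2\le\mathfrak C_N^2\big(\|u^0\|_N^2+\|\mathbf A^{-1/2}v^0\|_N^2\big).
$$

Data for (1) are discretized by

$$
(u^0,p)_N=\int_\Omega y_0\bar p\,dx,\qquad (v^0,p)_N=\langle y_1,\bar p\rangle_{H^{-1},H_0^1},\qquad p\in\mathbf V. \tag{4}
$$

In the following statements $T$ is fixed, and $N$ runs through any sequence of integers tending to infinity.

**Theorem 1.** *Assume that $Nh\to\kappa\in[0,\infty)$ and $T<T^*(\kappa)$. There is $c>0$ such that $\mathfrak C_N\ge e^{cN}$ for all large $N$. Moreover, there is $y_0\in C^\infty(\overline\Omega)$, vanishing on $\partial\Omega$, with the following property: for infinitely many $N$, every null control of (3)–(4) with data $(y_0,0)$ satisfies $\|F\|_h\ge e^{cN}$.*

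*If $Nh\to\infty$, then $\mathfrak C_N=\infty$ for all large $N$, whatever the value of $T$.*

**Theorem 2.** *Assume that $\limsup Nh\le\kappa<\infty$ and $T>T^*(\kappa)$. Then $\limsup\mathfrak C_N<\infty$.*

**Theorem 3.** *Under the assumptions of Theorem 2, let $\eta:[0,T]\to[0,1]$ be continuous and equal to $1$ on an interval of length greater than $T^*(\kappa)$. Let $(y_0,y_1)\in L^2\times H^{-1}$, and let $f$ be the HUM control of (1) with weight $\eta$. Then the discrete HUM controls of (3)–(4), defined in Section 2.4 and regarded as step functions of time, satisfy*

$$
f_j\to f|_{\Gamma_j},\qquad g_j^\pm\to0\qquad\text{in }L^2\big((0,T)\times(-1,1)^{d-1}\big).
$$

**Remark 1.** Letting $h$ tend to zero fast enough in Theorem 2 shows that the semi-discrete observability inequality of [1] holds for large $N$ whenever $T>4\sqrt d$. This confirms [1, Remark 1].

We now prepare the proofs. Below, $c,C>0$ do not depend on $N$, and $\varepsilon_N$ denotes any sequence tending to zero. The adjoint system is

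$$
\phi^{n+1}-\phi^n=h\psi^{n+1/2},\qquad\psi^{n+1}-\psi^n=-h\mathbf A\phi^{n+1/2},\qquad n\in\mathbb Z. \tag{5}
$$

Its conserved energy and its observation are

$$
E=\tfrac12\|\psi^n\|_N^2+\tfrac12(\mathbf A\phi^n,\phi^n)_N,\qquad \mathcal O=h\sum_{n=0}^{K-1}\|\mathcal C\phi^{n+1/2}\|_N^2 .
$$

Summing the increments of $(v^n,\phi^n)_N-(u^n,\psi^n)_N$ shows that $F$ is a null control if and only if

$$
h\sum_{n=0}^{K-1}(F^n,\mathcal C\phi^{n+1/2})_N=(v^0,\phi^0)_N-(u^0,\psi^0)_N \tag{6}
$$

for all solutions of (5). By duality, $\mathfrak C_N^2=\sup 2E/\mathcal O$. The supremum is the same over real and over complex solutions.

Let $0<\mu_1\le\dots\le\mu_{N-1}$ be the square roots of the eigenvalues of $A$. Choose real orthonormal eigenfunctions $e_k$, each even or odd, with $Be_k\ge0$. Set

$$
q_k=\nu^2/\mu_k^2,\qquad W_k=|R^+e_k|^2/\mu_k^2 .
$$

The next lemma is proved in the Appendix.

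**Lemma 1.** *The following hold for large $N$.*

*(a) For each $r<1$ there is $c>0$ such that, if $k\pi/2\le rN$,*
$$
|\mu_k-k\pi/2|+|Be_k-k\pi/2|+|R^\pm e_k|\le e^{-cN}.
$$

*(b) We have $1\le\mu_k\le\nu^2/\pi$. Eigenfunctions of the same parity have distinct frequencies. Two such frequencies $a<b$ satisfy $b-a\ge2$, and*
$$
b^2-a^2\ge(1-\varepsilon_N)\frac{3\pi}{2}\,\frac{b^3}{\nu^2}\qquad\text{if }b\ge\nu .
$$

*(c) If $\mu_k\le\nu$, then $(1-1/q_k)^2W_k\le\varepsilon_N$. If $\mu_k>\nu$, then*
$$
\frac{1-q_k}{q_k}\le W_k\le\frac{2}{q_k(1-q_k)} .
$$

For $\mathbf k=(k_1,\dots,k_d)$ put $e_{\mathbf k}=e_{k_1}\otimes\dots\otimes e_{k_d}$ and

$$
\rho_{\mathbf k}^2=\sum_j\mu_{k_j}^2,\qquad\theta_{\mathbf k}=2\arctan\frac{h\rho_{\mathbf k}}2,\qquad\gamma_{\mathbf k}=\cos^2\frac{\theta_{\mathbf k}}2=\frac1{1+h^2\rho_{\mathbf k}^2/4}.
$$

The solutions of (5) are $(\phi^n,\psi^n)=\sum_{\mathbf k,\pm}a_{\mathbf k}^\pm e^{\pm in\theta_{\mathbf k}}(\rho_{\mathbf k}^{-1},\pm i)\,e_{\mathbf k}$. Therefore

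$$
\phi^{n+1/2}=\sum_{\mathbf k,\pm}\frac{a_{\mathbf k}^\pm}{\rho_{\mathbf k}}\gamma_{\mathbf k}^{1/2}e^{\pm i(n+1/2)\theta_{\mathbf k}}e_{\mathbf k},\qquad E=\sum_{\mathbf k}E_{\mathbf k},\quad E_{\mathbf k}=|a^+_{\mathbf k}|^2+|a^-_{\mathbf k}|^2. \tag{7}
$$

The pair $(\phi^{n+1/2},\psi^{n+1/2})$ has energy $\sum\gamma_{\mathbf k}E_{\mathbf k}$.

### 2.2 Lower bound for the cost: proof of Theorem 1

The controls form a space of dimension $3dK(N-1)^{d-1}$, and the states one of dimension $2(N-1)^d$. If $Nh\to\infty$, the first number is eventually smaller than the second. This proves the last assertion. Assume from now on that $Nh\to\kappa$ and $T<T^*(\kappa)$.

**Step 1: A wave packet along the diagonal.** Choose $r\in(0,1)$ with $T<T^*(r\kappa)$, and let $\xi^0=(r,\dots,r)$. Writing $|\xi|=(\sum\xi_j^2)^{1/2}$, define

$$
\Phi_N(\xi)=\frac2{Nh}\arctan\frac{Nh|\xi|}2=\int_0^{|\xi|}\frac{ds}{1+(Nhs/2)^2}.
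$$

These functions are holomorphic and converge uniformly in a fixed complex neighbourhood of $\xi^0$. Also $T\partial_j\Phi_N(\xi^0)\to4T/T^*(r\kappa)<4$. We can therefore fix $b>0$, and then $\epsilon\in(0,b/2)$ with $r+\epsilon<1$, so that for large $N$

$$
b\le2b+t\operatorname{Re}\partial_j\Phi_N(\xi)\le4-b\qquad\text{for }0\le t\le T,\ \ \xi\in\mathbb C^d,\ \ |\xi-\xi^0|_\infty\le3\epsilon. \tag{8}
$$

With $\xi=\pi\mathbf k/(2N)$, take

$$
a^+_{\mathbf k}=\exp\Big(N\sum_j\big[2ib\xi_j-(\xi_j-r)^2\big]\Big)\qquad\text{if }|\xi-\xi^0|_\infty\le\epsilon,
$$

and let all other coefficients vanish. The lattice point nearest to $\xi^0$ gives $E\ge1/2$ for large $N$.

**Step 2: The observation is exponentially small.** By Lemma 1(a), the artificial components of $\mathcal C\phi^{n+1/2}$ are $O(e^{-cN})$.

Fix $j$, the indices $k_l$ for $l\ne j$, and $t=(n+\frac12)h\in[0,T]$. Consider the corresponding coefficient of $B_j\phi^{n+1/2}$. By (7) and Lemma 1(a), up to an error $O(e^{-cN})$ and a factor of modulus at most one, it equals $\sum\Xi(\zeta)$. The sum runs over $\zeta\in\frac{\pi}{2N}\mathbb Z$ with $|\zeta-r|\le\epsilon$, and

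$$
\Xi(\zeta)=\frac{\zeta}{|\xi|\,\big(1+(Nh|\xi|/2)^2\big)^{1/2}}\exp\Big(N\big[i\big(2b\zeta+t\Phi_N(\xi)\big)-(\zeta-r)^2\big]\Big).
$$

Here $\xi_j=\zeta$, while the other components of $\xi$ are fixed and real. For $\zeta=s+i\tau$, integrating (8) in the imaginary direction gives

$$
|\Xi(\zeta)|\le C\exp\big(-N[(s-r)^2-\tau^2+\lambda\tau]\big)\qquad\text{with some }\lambda=\lambda(\zeta)\in[b,4-b].
$$

Let $\mathcal R$ be the rectangle with horizontal sides $\tau=\pm\epsilon$ and vertical sides $\pi/(4N)$ beyond the extreme summation points. The residue theorem gives

$$
\sum\Xi(\zeta)=\frac{2N}\pi\oint_{\partial\mathcal R}\frac{\Xi(\zeta)}{e^{4iN\zeta}-1}\,d\zeta .
$$

On $\partial\mathcal R$ we have $|e^{4iN\zeta}-1|\ge\frac12\max(1,e^{-4N\tau})$. The integrand is thus bounded by

$$
C\exp\big(-N[(s-r)^2+b|\tau|/2]\big)\le Ce^{-cN}.
$$

There are only polynomially many coefficients. Hence $\mathcal O\le e^{-4c_1N}$ for some $c_1>0$ and all large $N$, and $\mathfrak C_N\ge e^{2c_1N}$.

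**Step 3: A fixed smooth datum.** Let $\psi_N^0$ be the initial velocity of the packet, so that $|\psi_N^0|_{L^2}^2\ge3^{-d}E$. Consider the functionals

$$
y_0\mapsto e^{c_1N}\int_\Omega y_0\overline{\psi_N^0}\,dx
$$

on the Fréchet space of functions in $C^\infty(\overline\Omega)$ vanishing on $\partial\Omega$. They are not equicontinuous. Indeed, one can test them on $y_0=\psi_N^0$, and Markov's inequality gives $|\psi_N^0|_{C^s}\le N^{C_s}|\psi_N^0|_{L^2}$ for every $s$.

By the Banach–Steinhaus theorem they are unbounded at some $y_0$, which we may take real. For infinitely many $N$, (4) and (6) then give $\|F\|_h\,\mathcal O^{1/2}\ge e^{-c_1N}$ for every null control. Hence $\|F\|_h\ge e^{c_1N}$. ∎

**Remark 2.** The proof is unchanged if the artificial components of $\mathcal C$ are multiplied by any power of $N$. Strengthening the artificial controls in this way cannot lower the threshold.

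### 2.3 Existence of bounded discrete controls: proof of Theorem 2

Theorem 2 follows from the next inequality. For later use we assume only that $Kh\to T$.

**Proposition 1.** *If $\limsup Nh\le\kappa$ and $Kh\to T>T^*(\kappa)$, then $E\le C\mathcal O$ for all solutions of (5) and all large $N$.*

We need two lemmas. The first provides a multiplier adapted to the discrete inner product. Let $\ell(p)$ be the coefficient of $L_N$ in the Legendre expansion of $p\in\mathbb P_N$.

**Lemma 2.** *There is a skew-adjoint operator $D$ on $V$ such that*

$$
\|D\varphi\|_N^2+\tfrac14\|\varphi\|_N^2\le4(A\varphi,\varphi)_N, \tag{9}
$$

$$
\operatorname{Re}(A\varphi,D\varphi)_N=(A\varphi,\varphi)_N-|B\varphi|^2+|R^+\varphi|^2-\tfrac{N+1}2\operatorname{Re}\Big[\big(R^+\varphi+(-1)^NR^-\varphi\big)\overline{\ell(\varphi)}\Big]. \tag{10}
$$

*The last term has modulus at most $\omega^{-1/2}(|R^+\varphi|+|R^-\varphi|)\,|\varphi'|_{L^2}$.*

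**Proof.** Write $\ell=\ell(\varphi)$, and set

$$
p=(1+x)\varphi'+\tfrac12\varphi,\qquad \tilde p=p-\tfrac{N+1}2\ell L_N .
$$

Let $D\varphi$ be the $(\cdot,\cdot)_N$-orthogonal projection of $\tilde p$ onto $V$. We have $\ell(p)=(N+\frac12)\ell$ and $\ell(\tilde p)=\frac N2\ell$. Since $|L_N|_{L^2}^2=2/(2N+1)$ and $\|L_N\|_N^2=2/N$, it follows that

$$
(\tilde p,\varphi)_N=\int p\bar\varphi,\qquad\|\tilde p\|_N^2=|p|_{L^2}^2-\tfrac{N+1}2|\ell|^2,\qquad\|\varphi\|_N^2\le|\varphi|_{L^2}^2+\tfrac2N|\ell|^2 .
$$

Integration by parts gives $\operatorname{Re}\int p\bar\varphi=0$ and $|p|_{L^2}^2=|(1+x)\varphi'|_{L^2}^2-\frac14|\varphi|_{L^2}^2$. Thus $D$ is skew-adjoint and (9) holds.

By (2),

$$
\operatorname{Re}(A\varphi,(1+x)\varphi')_N=\tfrac12|\varphi'|_{L^2}^2-|\varphi'(1)|^2+2\operatorname{Re}\big(R^+\varphi\,\overline{\varphi'(1)}\big)=\tfrac12|\varphi'|_{L^2}^2-|B\varphi|^2+|R^+\varphi|^2
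$$

and

$$
(A\varphi,L_N)_N=R^+\varphi+(-1)^NR^-\varphi. \tag{11}
$$

These identities give (10). Finally, $(N+1)/2\le\omega^{-1/2}$. Also $|\ell|\le|\varphi'|_{L^2}$, because the coefficient of $L_{N-1}$ in $\varphi'$ is $(2N-1)\ell$. ∎

**Lemma 3.** *Let $(r_k)$ be a finite family of at least two distinct real numbers. Put $\delta_k=\min_{l\ne k}|r_k-r_l|$, $\theta_k=2\arctan(hr_k/2)$ and $\gamma_k=\cos^2(\theta_k/2)$. If $z^n=\sum_kw_k\gamma_k^{1/2}e^{i(n+1/2)\theta_k}$ and $n_1<n_2$, then*

$$
\Big|\,h\sum_{n=n_1}^{n_2-1}|z^n|^2-(n_2-n_1)h\sum_k\gamma_k|w_k|^2\Big|\le3\pi\sum_k\frac{|w_k|^2}{\delta_k}.
$$

**Proof.** We have $2\sin\frac{\theta_k-\theta_l}2=h(\gamma_k\gamma_l)^{1/2}(r_k-r_l)$. After summing the geometric series, the expression inside the modulus becomes

$$
\Big[\sum_{k\ne l}\frac{w_ke^{in\theta_k}\,\overline{w_le^{in\theta_l}}}{i(r_k-r_l)}\Big]_{n=n_1}^{n=n_2}.
$$

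The Montgomery–Vaughan inequality [15] states that, for arbitrary complex numbers $x_k$,

$$
\Big|\sum_{k\ne l}\frac{x_k\bar x_l}{r_k-r_l}\Big|\le\frac{3\pi}2\sum_k\frac{|x_k|^2}{\delta_k}.
$$

We apply it at both ends. ∎

**Proof of Proposition 1.** Fix $\kappa<\kappa_0<\kappa_1$, $\alpha>1$ and $T_1$ such that

$$
4\alpha\sqrt d+\kappa_1^2(\alpha\sqrt d)^3<T_1<T. \tag{12}
$$

For large $N$ we have $h\nu\le\kappa_0$. Call $\mathbf k$ *low* if $h\max_j\mu_{k_j}\le\kappa_1$, and *high* otherwise. Split the energy accordingly as $E=E_{\rm lo}+E_{\rm hi}$.

**Step 1: The low modes.** Put $\mathbf D=\sum_jD_j-\frac12$ and $X^n=\operatorname{Re}(\psi^n,\mathbf D\phi^n)_N$. Skew-adjointness and (9) give

$$
\|\mathbf D\phi\|_N^2=\Big\|\sum_jD_j\phi\Big\|_N^2+\tfrac14\|\phi\|_N^2\le4d\,(\mathbf A\phi,\phi)_N .
$$

Hence $|X^n|\le2\sqrt d\,E$. For $l\ne j$ the operator $A_lD_j$ is skew-adjoint. By (5), with $\phi,\psi$ evaluated at $n+\frac12$,

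$$
\frac{X^{n+1}-X^n}h=-\tfrac12\|\psi\|_N^2+\tfrac12(\mathbf A\phi,\phi)_N-\sum_j\operatorname{Re}(A_j\phi,D_j\phi)_N .
$$

By (10), the right side is at most $-\sum\gamma_{\mathbf k}E_{\mathbf k}+\|\mathcal C\phi\|_N^2+C\|\mathcal C\phi\|_N\sqrt E$. Summing over $n$,

$$
\sum_{\mathbf k}\big(Kh\,\gamma_{\mathbf k}-4\sqrt d\big)E_{\mathbf k}\le\mathcal O+C\sqrt{\mathcal OE}.
$$

Low modes have $\gamma_{\mathbf k}\ge(1+d\kappa_1^2/4)^{-1}$, and $T>T^*(\kappa_1)$ by (12). Therefore

$$
cE_{\rm lo}\le4\sqrt d\,E_{\rm hi}+\mathcal O+C\sqrt{\mathcal OE}. \tag{13}
$$

**Step 2: Separation of the artificial observations.** Fix a direction $j$, the indices $k_l$ for $l\ne j$, and a parity $\varsigma=\pm1$. Call this choice a *channel*, and put $m^2=\sum_{l\ne j}\mu_{k_l}^2$. The corresponding coefficient of $\frac12(R_j^++\varsigma R_j^-)\phi^{n+1/2}$ is

$$
z^n=\sum_{k_j,\pm}w_{\mathbf k}^\pm\gamma_{\mathbf k}^{1/2}e^{\pm i(n+1/2)\theta_{\mathbf k}},\qquad|w_{\mathbf k}^\pm|^2=\frac{W_{k_j}}{\sigma^2}|a_{\mathbf k}^\pm|^2,\qquad\sigma=\frac{\rho_{\mathbf k}}{\mu_{k_j}}\ge1 .
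$$

Only the $e_{k_j}$ of parity $\varsigma$ occur in this sum. Summing over all channels gives

$$
\sum\|z\|_h^2\le\omega\,\mathcal O. \tag{14}
$$

For a mode of the channel, write $\mu,q,W$ for $\mu_{k_j},q_{k_j},W_{k_j}$. Let $\delta$ be the distance from $\rho_{\mathbf k}$ to the other numbers $\pm\rho$ of the channel. We claim that

$$
\frac1\delta\le\sigma,\qquad\text{and}\qquad\frac{3\pi}\delta\le4(1+\varepsilon_N)\,\sigma q\quad\text{if }\mu>\nu. \tag{15}
$$

Indeed, two one-dimensional frequencies $a<b$ of the channel satisfy

$$
\sqrt{b^2+m^2}-\sqrt{a^2+m^2}\ge\frac{b^2-a^2}{2b\,\sigma(b)} .
$$

Both $\sigma$ and $q$ are nonincreasing functions of $\mu$, so Lemma 1(b) gives the required distance to each neighbour. The distance to the negative numbers is at least $\mu$, and $\mu\ge\max(1,\pi/q)$ by the same lemma. This proves (15).

**Step 3: A difference operator in time.** The lower bound in Lemma 3 has negative terms when $\sigma$ is large. To control them, we reweight each mode in favour of its largest component.

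Let $\mathcal G$ be the symmetric three-point operator on sequences whose symbol is

$$
G(\theta)=4\sin^2\frac\theta2-h^2(m^2+\nu^2)\cos^2\frac\theta2 .
$$

On a mode of the channel, $G(\pm\theta_{\mathbf k})=h^2(\mu^2-\nu^2)\gamma_{\mathbf k}$. Its modulus is at most $4(1-q)$ if $\mu>\nu$, and at most $\kappa_0^2(1-1/q)$ otherwise. Let $p\ge1$ be an integer, to be fixed in Step 4. Lemma 1(b) and (c) give

$$
G(\theta_{\mathbf k})^{2p}\,W\le C_p\nu^2,\qquad\text{and}\qquad G(\theta_{\mathbf k})^{2p}\,W\le C_p\varepsilon_N\quad\text{if }\mu\le\nu. \tag{16}
$$

Choose $\chi\in C_c^\infty(0,T)$ with $\chi\ge0$, equal to $1$ on an interval longer than $T_1$. Put $\chi_n=\chi(nh)$ and $\tilde z=\mathcal G^pz$. For large $N$, the sequence $\mathcal G^p(\chi\tilde z)$ is supported in $0\le n<K$. By symmetry of $\mathcal G$,

$$
h\sum_n\chi_n|\tilde z^n|^2\le\|z\|_h\,\|\mathcal G^p(\chi\tilde z)\|_h .
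$$

Writing $\chi(t)=\int\hat\chi(s)e^{ist}ds$, we have

$$
[\mathcal G^p(\chi\tilde z)]^n=\int\hat\chi(s)e^{isnh}\sum_{k_j,\pm}G(\pm\theta_{\mathbf k}+hs)^p\,G(\theta_{\mathbf k})^p\,w_{\mathbf k}^\pm\gamma_{\mathbf k}^{1/2}e^{\pm i(n+1/2)\theta_{\mathbf k}}\,ds .
$$

Since $h^2m^2\gamma_{\mathbf k}\le4$ and $h^2m\le\sqrt d\,\kappa_0^2$,

$$
|G(\pm\theta_{\mathbf k}+hs)|\le4+h^2(m^2+\nu^2)\big(2\gamma_{\mathbf k}+h^2s^2/2\big)\le C(1+s^2).
$$

Apply Minkowski's inequality, and then the upper bound of Lemma 3 with (15) and (16). This gives $\|\mathcal G^p(\chi\tilde z)\|_h^2\le C_p\nu^2\sum E_{\mathbf k}$, where the sum is over the modes of the channel. Each mode belongs to $d$ channels, and $\omega\nu^2=2$. By (14) and the Cauchy–Schwarz inequality,

$$
S:=\sum_{\text{channels}}h\sum_n\chi_n|\tilde z^n|^2\le C_p\sqrt{\mathcal OE}. \tag{17}
$$

**Step 4: The high modes.** Apply the lower bound of Lemma 3 on an interval where $\chi=1$. We obtain

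$$
S\ge\sum_{\mathbf k}E_{\mathbf k}\sum_{j=1}^d\Lambda_j,\qquad\Lambda_j=\frac{G_j^{2p}W_j}{\sigma_j^2}\Big(T_1\gamma-\frac{3\pi}{\delta_j}\Big).
$$

In this step $\mathbf k$ is fixed and $\gamma=\gamma_{\mathbf k}$. A subscript $j$ refers to the channel of $\mathbf k$ in direction $j$. Thus $\mu_j$ stands for $\mu_{k_j}$, and $G_j=h^2(\mu_j^2-\nu^2)\gamma$. A star denotes a direction in which $\mu_j$ is largest. There are three cases.

*(i) $\mu_j\le\nu$.* By (15) and (16), $\Lambda_j\ge-C_p\varepsilon_N$.

*(ii) $\mu_j>\nu$ and $\alpha\mu_j\ge\mu_*$.* Then $\sigma_j\le\alpha\sqrt d$, and

$$
\frac{q_j}\gamma=q_j+\frac{h^2\nu^2\sigma_j^2}4\le1+\frac{\kappa_0^2\sigma_j^2}4 .
$$

This is the compensation described in the Introduction. With (15) it gives

$$
\frac{3\pi}{\delta_j}\le(1+\varepsilon_N)\,\gamma\,(4\sigma_j+\kappa_0^2\sigma_j^3).
$$

By (12) and Lemma 1(c), for large $N$,

$$
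\Lambda_j\ge c\,G_j^{2p}(1-q_j)\frac{\gamma}{q_j}\ge c_0\,G_j^{2p}(1-q_j),
$$

where $c_0>0$ does not depend on $p$.

*(iii) $\nu<\mu_j<\mu_*/\alpha$.* For large $N$ we have $3\pi/\delta_j\le5\sigma_jq_j$. Lemma 1(c) then gives $\Lambda_j\ge-10\,G_j^{2p}/(1-q_j)$. Moreover,

$$
0<G_j\le\frac{G_*}{\alpha^2},\qquad\frac{G_j}{1-q_j}=h^2\gamma\mu_j^2\le\frac{G_*}{\alpha^2(1-q_*)},\qquad1-q_*\ge1-\alpha^{-2}.
$$

Hence

$$
\Lambda_j\ge-10\,\alpha^{-4p}(1-\alpha^{-2})^{-2}\,G_*^{2p}(1-q_*).
$$

Now fix $p$ so that $10\,d\,\alpha^{-4p}(1-\alpha^{-2})^{-2}\le c_0/2$. If $\mu_*>\nu$, the starred direction falls under (ii) and absorbs all the terms of type (iii). In every case,

$$
\sum_j\Lambda_j\ge\frac{c_0}2\,G_*^{2p}\max(1-q_*,0)-\varepsilon_N .
$$

For a high mode we have $1-q_*\ge1-\kappa_0^2/\kappa_1^2$, and

$$
G_*=(1-q_*)h^2\mu_*^2\gamma\ge(1-q_*)\frac{\kappa_1^2}{1+d\kappa_1^2/4}.
$$

Both quantities are bounded below. With (17) we conclude that

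$$
E_{\rm hi}\le C\sqrt{\mathcal OE}+\varepsilon_NE .
$$

Together with (13), this gives $E\le C\mathcal O+C\sqrt{\mathcal OE}+\varepsilon_NE$, and the proposition follows. ∎

### 2.4 Convergence of the discrete controls: proof of Theorem 3

We work with real solutions. Put $\eta_n=\eta((n+\frac12)h)$ and

$$
\mathcal L(\phi^0,\psi^0)=\langle y_1,\phi^0\rangle-\int_\Omega y_0\psi^0dx,\qquad Q_N(\phi)=h\sum_{n=0}^{K-1}\eta_n\|\mathcal C\phi^{n+1/2}\|_N^2 .
$$

Let $\hat\phi_N$ minimize $J_N=\frac12Q_N-\mathcal L$ over the solutions of (5). The discrete HUM control is $F^n=\eta_n\,\mathcal C\hat\phi_N^{n+1/2}$. It is a null control, since the Euler equation of $J_N$ is (6).

Likewise $f=\eta\,\partial_{\mathbf n}\hat\phi$, where $\hat\phi$ is the unique minimizer of

$$
J(\phi)=\frac12\int_0^T\!\!\int_\Gamma\eta\,|\partial_{\mathbf n}\phi|^2-\mathcal L(\phi(0),\phi_t(0))
$$

over finite energy solutions of the homogeneous Dirichlet wave equation. The functional $J$ is continuous and coercive [3, 4].

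**Step 1: Uniform bounds.** Proposition 1, applied on the interval where $\eta=1$, gives $E\le CQ_N$. Also $|\mathcal L|\le C\sqrt E$. So $\hat\phi_N$ exists and is unique for large $N$. Since $J_N(\hat\phi_N)\le0$, its energy and $Q_N(\hat\phi_N)$ are bounded.

**Step 2: Weak limits.** If $p\in\mathbb P_N$ is real and $p(-1)=0$, then (2) gives

$$
(A\varphi,p)_N=-\int_{-1}^1\varphi\,p''dx-B\varphi\;p(1). \tag{18}
$$

Let $Z$ be a fixed polynomial vanishing on $\partial\Omega\setminus\Gamma_j$. For large $N$ all quadratures involving $Z$ are exact, so

$$
\int_\Omega\frac{\hat\psi_N^{n+1}-\hat\psi_N^n}h\,Z=\int_\Omega\hat\phi_N^{n+1/2}\Delta Z+\int_{\Gamma_j}B_j\hat\phi_N^{n+1/2}\,Z. \tag{19}
$$

Pass to a subsequence along which the initial data converge weakly in $H_0^1\times L^2$, and the interpolants in time converge weakly-$*$ in $L^\infty(0,T;H_0^1\times L^2)$. Multiply (19) and the first equation of (5) by smooth functions of time, and sum by parts.

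Polynomials vanishing on all of $\partial\Omega$ are dense in $H_0^1$. Using them as $Z$, we see that the limit $\phi$ is the solution of the wave equation with the limiting initial data. For general $Z$, comparison with Green's formula gives

$$
\int_{\Gamma_j}B_j\hat\phi_N\,Z\to\int_{\Gamma_j}\partial_{\mathbf n}\phi\,Z\qquad\text{in }\mathcal D'(0,T).
$$

The traces of these $Z$ are dense in $L^2(\Gamma_j)$. With the bound on $Q_N$, it follows that

$$
\sqrt{\eta_n}\,B_j\hat\phi_N^{n+1/2}\rightharpoonup\sqrt\eta\,\partial_{\mathbf n}\phi\qquad\text{weakly in }L^2(\{\eta>0\}\times\Gamma_j). \tag{20}
$$

Since the discrete norm dominates the $L^2$ norm, $\liminf J_N(\hat\phi_N)\ge J(\phi)$.

**Step 3: Strong convergence.** Fix $k$. By (18) and Lemma 1(a), any weak limit $s$ of $e_k$ in $H_0^1$ satisfies $-s''=(k\pi/2)^2s$ and $s'(1)=k\pi/2$. Thus $e_k\rightharpoonup\sin(k\pi(x-1)/2)$.

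Let $\tilde\phi$ be a continuous solution with finitely many modes, and let $\tilde\phi_N$ be the discrete solution with the same coefficients $a_{\mathbf k}^\pm$. The linear part of $J_N(\tilde\phi_N)$ converges to that of $J(\tilde\phi)$, by the weak convergence just proved. So does the quadratic part, by (7), Lemma 1(a) and the orthonormality of the tangential eigenfunctions. Such $\tilde\phi$ are dense, so

$$
\limsup J_N(\hat\phi_N)\le\min J .
$$

With Step 2, this gives $\phi=\hat\phi$ and $Q_N(\hat\phi_N)\to\int_0^T\!\int_\Gamma\eta|\partial_{\mathbf n}\hat\phi|^2$. Hence the convergence in (20) is strong, and every other contribution to $Q_N(\hat\phi_N)$ tends to zero. Multiplying by $\sqrt{\eta_n}$ gives the stated limits. They do not depend on the subsequence. ∎

## 3 Consequences for numerical experiments

For a given $T>4\sqrt d$, the critical time step is

$$
h\sim\frac1N\Big(\frac{T-4\sqrt d}{d^{3/2}}\Big)^{1/2}.
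$$

A longer control time permits a larger step, but the number of steps cannot be reduced indefinitely.

**Corollary 1.** *For any fixed $T$, if $\limsup\mathfrak C_N<\infty$, then $\liminf K/N\ge4d$. Conversely, if $T=8\sqrt d$ and $\liminf K/N>4d$, then $\limsup\mathfrak C_N<\infty$.*

**Proof.** Suppose that $K/N\to\lambda<4d$ along a subsequence. If $\lambda=0$, then $Nh\to\infty$. Otherwise $Nh\to\kappa=T/\lambda$, and $T^*(\kappa)\ge4d\kappa>T$. In both cases the cost is unbounded by Theorem 1. For the converse, $\limsup Nh<2/\sqrt d$ and $T^*(2/\sqrt d)=8\sqrt d$, so Theorem 2 applies. ∎

As an illustration, take the one-dimensional parameters of [1], namely $T=4.4$ and $h=10^{-2}$. The critical value of $Nh$ is $\sqrt{0.4}\approx0.63$.

| $N$ | 20 | 50 | 100 | 200 |
|---|---|---|---|---|
| $T^*(Nh)$ | 4.04 | 4.25 | 5 | 8 |

Suppose the midpoint scheme is refined with $Nh$ held fixed. It is uniformly controllable for the first two values of $Nh$, and its cost grows at least exponentially for the last two. This does not contradict the computations in [1]. They concern particular data at fixed $N$, and the time integrator is not specified there.

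## 4 Appendix

We prove Lemma 1. Throughout, $\mu>0$ and $q=\nu^2/\mu^2$. For functions of $\mu$, a prime denotes $d/d\mu$ and a dot denotes $d/dq$. Define

$$
P_1(\mu)=\sum_{l=0}^NL_N^{(l)}(1)\Big(\frac i\mu\Big)^l,\qquad P_2=P_1-iP_1',\qquad H=e^{i\mu}P_1 .
$$

Then $H'=ie^{i\mu}P_2$. Since $L_N^{(l)}(1)=\frac{(N+l)!}{2^l\,l!\,(N-l)!}$, we have $H=i^{N+1}\mu\,\mathsf h_N^{(1)}(\mu)$, where $\mathsf h_N^{(1)}$ is the spherical Hankel function.

We use two classical facts [18, §§10.47, 10.49]. The first is the equation $H''+(1-q)H=0$. The second is the expansion

$$
M:=|P_1|^2=\sum_{l=0}^Nm_lq^l,\qquad m_l=\frac1{4^l}\binom{2l}l\prod_{s=0}^{l-1}\Big(1-\frac{s(s+1)}{\nu^2}\Big). \tag{21}
$$

Put $M_2=|P_2|^2=|H'|^2$. The differential equation and the behaviour as $\mu\to\infty$ give

$$
\operatorname{Im}(\bar HH')=1,\qquad MM_2\ge1,\qquad M_2(q)=1+\int_0^q(s-1)\dot M(s)\,ds. \tag{22}
$$

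In particular $P_1$ and $P_2$ never vanish. Choose their arguments to be continuous and to tend to $0$ as $\mu\to\infty$. By (22) and the differential equation, $(\arg P_\iota)'=-\beta_\iota$ for $\iota=1,2$, where

$$
\beta_1=1-\frac1M,\qquad\beta_2=1-\frac{1-q}{M_2}.
$$

**Step 1: Characteristic equations.** Let $\varphi$ be an even or odd eigenfunction with frequency $\mu$. The polynomial $\varphi''+\mu^2\varphi$ is nonzero, has the parity of $\varphi$, and vanishes at the zeros of $L_N'$. After scaling $\varphi$, it equals $L_N'$ (family 1) or $xL_N'$ (family 2). The two families are the two parities. Since $L_N'(1)=1/\omega$, this scaling means that $R^+\varphi=1$.

Conversely, for each $\mu$, each of the two equations has exactly one polynomial solution. It has the parity of the right side, and it is an eigenfunction exactly when $\varphi(1)=0$. In particular, frequencies are simple within a family.

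For a polynomial $p$ let $\Sigma[p]=\sum_l(i/\mu)^lp^{(l)}(1)$. Then $\Sigma[p']=-i\mu(\Sigma[p]-p(1))$, and

$$
\Sigma[\varphi''+\mu^2\varphi]=\mu^2\varphi(1)+i\mu\varphi'(1),
$$
$$
\Sigma[L_N']=-i\mu(P_1-1),\qquad\Sigma[xL_N']=\Sigma[L_N']-\mu P_1'=-i\mu(P_2-1).
$$

Hence, in family $\iota$,

$$
P_\iota(\mu)=1-\varphi'(1)+i\mu\varphi(1).
$$

The frequencies of that family are therefore the points where $P_\iota$ is real. At these points $B\varphi=-P_\iota$.

Now apply (10) to $\varphi$. The left side vanishes, since $D$ is skew-adjoint. In family 1 we have $\ell(\varphi)=0$. In family 2, (11) gives $\ell(\varphi)=N/\mu^2$. Thus $(A\varphi,\varphi)_N$ equals $M-1$ in family 1 and $M_2-1+q$ in family 2. For the normalized eigenfunctions this reads

$$
\frac1{W_k}=|P_\iota|^2\beta_\iota=\begin{cases}M-1,&\iota=1,\\M_2-1+q,&\iota=2,\end{cases}\qquad|Be_k|^2=\frac{\mu_k^2}{\beta_\iota}. \tag{23}
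$$

**Step 2: Proof of (c).** Let $q<1$. By (21), $1+q/2\le M\le(1-q)^{-1/2}$ and $\dot M\ge1/2$. Then (22) gives

$$
\sqrt{1-q}\le M_2\le1-\frac q2+\frac{q^2}4\le1 .
$$

Consequently

$$
\frac q2\le M-1\le\frac q{1-q},\qquad\frac{q(1-q)}2\le M_2-1+q\le q .
$$

With (23), this proves the second half of (c). The same bounds give

$$
0<\beta_\iota\le\min\Big(q,\ \frac q2+q^2\Big)\qquad\text{for }q<1. \tag{24}
$$

Next let $q\ge1$, and write $M(1),\dot M(1)$ for the values at $q=1$. As $N\to\infty$, each $m_l$ tends to $4^{-l}\binom{2l}l$, and these limits have infinite sum. Hence $M(1)\to\infty$. Since $m_l\le1$, we have $\dot M(1)\ge n(M(1)-n)$ for every integer $n\ge1$. Therefore $\dot M(1)/M(1)\to\infty$.

By (22) and the convexity of $M$,

$$
M_2(q)\ge\frac1{M(1)}+\frac{(q-1)^2}2\dot M(1)\ge(q-1)\Big(\frac{2\dot M(1)}{M(1)}\Big)^{1/2}.
$$

So the three quantities $1/(M-1)$, $(q-1)^2/M_2$ and $(q-1)/M_2$ tend to zero uniformly for $q\ge1$. With (23), this proves the first half of (c). With (24), it also gives

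$$
0<\beta_\iota\le(1+\varepsilon_N)\min(1,q)\qquad\text{for all }\mu>0. \tag{25}
$$

**Step 3: Proof of (a).** Fix $r<r_1<1$ and let $\mu\le r_1\nu$. Choose $\tau\in(0,1)$ with $1-\tau^2>r_1^2$, and let $l=\lfloor\tau N\rfloor$. Then $m_l\ge(1-\tau^2)^l/(2l+1)$, so $M\ge e^{cN}$ for large $N$.

Moreover $|M'|=2q\dot M/\mu\ge2(M-1)/\mu$. Therefore

$$
M_2\ge\frac{M'^2}{4M}\ge\frac{q\,(M-1)^2}{\nu^2M}\ge q\,e^{cN},
$$

with a smaller $c$. It follows that $|\beta_\iota-1|\le e^{-cN}$ on $(0,r_1\nu]$.

As $\mu\to0$, the leading terms of $P_1$ and $P_2$ are positive multiples of $i^N$ and $i^{N+1}$. The frequencies are thus the solutions of

$$
\int_0^\mu\beta_\iota=\frac{k\pi}2,\qquad k\ge1,
$$

where $k\equiv N\pmod 2$ in family 1 and $k\equiv N+1\pmod2$ in family 2. This gives the estimate for $\mu_k$. The estimates for $Be_k$ and $R^\pm e_k$ follow from (23).

**Step 4: Proof of (b).** By (a), $\mu_1\ge1$. Let $a<b$ be frequencies of family $\iota$. The function $\arg P_\iota$ decreases strictly to $0$ and takes values in $\pi\mathbb Z$ at the frequencies. Hence

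$$
\int_a^b\beta_\iota\ge\pi,\qquad\int_b^\infty\beta_\iota\ge\pi. \tag{26}
$$

The first inequality and (25) give $b-a\ge2$. The second holds for every frequency $b$ of the family. If $b\ge\nu^{3/2}$, it combines with (24) to give

$$
b\le(1+\varepsilon_N)\frac{\nu^2}{2\pi}. \tag{27}
$$

For smaller $b$, (27) is trivial when $N$ is large. In particular $\mu_k\le\nu^2/\pi$.

It remains to bound $b^2-a^2$ when $b\ge\nu$. If $a\le b/2$, then $b^2-a^2\ge\frac34b^2$, and (27) gives the claim. If $a>b/2$, then $b^2-a^2\ge\frac32b(b-a)$, so it suffices to show that

$$
b-a\ge(1-\varepsilon_N)\frac{\pi b^2}{\nu^2}. \tag{28}
$$

For $b\ge\nu^{3/2}$, (24) and (26) give

$$
\pi\le(1+\varepsilon_N)\frac{\nu^2}2\,\frac{b-a}{ab}\le(1+\varepsilon_N)\,\nu^2\,\frac{b-a}{b^2},
$$

which is (28). For $b<\nu^{3/2}$, (25) and (26) give

$$
\frac1a-\frac1b\ge\lambda:=\frac{\pi}{(1+\varepsilon_N)\nu^2}.
$$

Thus $b-a\ge\lambda b^2/(1+\lambda b)$. Since $\lambda b\to0$ uniformly in this range, (28) follows. ∎
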